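# Exponential sensitivity and turnpike estimates for semilinear parabolic tracking problems with quadratic growth and perturbations of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking problems for semilinear heat equations with distributed or Neumann boundary control, under coercivity-type stabilizability and detectability conditions. The nonlinearity is $C^2$ with derivative bounded below. Its growth and the space dimension are unrestricted. Suppose a bounded minimizer satisfies a global quadratic growth condition. We prove that the global minimizers of the perturbed problem then obey an exponentially scaled Lipschitz estimate in energy norms for all square integrable perturbations. Neither the constant nor the decay rate depends on the horizon or on the size of the perturbation. The growth condition is necessary. It holds if the adjoint state is uniformly small and, for bounded data, on an open dense set of bounded targets. A version with a terminal term gives a turnpike estimate that is linear in the initial deviation.

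## 1. Introduction

This paper asks how the solution of a nonlinear optimal control problem on a long horizon $[0,T]$ reacts to a perturbation $\varepsilon$ of its optimality system. For linear quadratic parabolic problems, Grüne, Schaller and Schiela [8] bounded the change $\delta z$ of the solution by
$$\|s\,\delta z\|\le c\,\|s\,\varepsilon\|, \tag{1}$$
where $s$ is an exponential scaling and $c$ is independent of $T$. In [9] they obtained (1) for semilinear equations from an implicit function theorem. That result needs $\varepsilon$ to be small in an unscaled norm. It also needs a nonnegative state Hessian of the Lagrangian, a growth restriction on the nonlinearity, and a bounded control operator.

We prove (1), in energy norms, for global minimizers of quadratic tracking problems and **for every $\varepsilon\in L_2$, with a constant and a rate that do not depend on $\varepsilon$** (Theorem 8). Neumann boundary control and nonlinearities of any growth are allowed. As in [9], we assume a lower bound on the derivative of the nonlinearity, stabilizability, detectability and a bounded reference solution. The remaining hypothesis is global quadratic growth at the reference. We show that it is necessary, that it follows from a small adjoint state, and that it holds for an open dense set of bounded targets.

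Estimate (1) is used in Model Predictive Control to justify coarse discretization late in the horizon, where the errors are deliberately large. The nonlinear sensitivity results [11, 13, 16, 19] are local and finite dimensional. Decay in space is known for linear quadratic PDE problems [7], and at the zero solution of certain nonlinear networks [10]. We know of no earlier version of (1) for nonconvex PDE control that is uniform in the size of the perturbation.

The same estimate yields turnpike properties. Local results for semilinear equations are in [9, 18, 23]. Large initial data are treated in [17] for small targets, in [4] for globally Lipschitz nonlinearities and steady-state targets, and in [22] for the Burgers equation with small periodic targets. A global approach through strict dissipativity is taken in [3]. Under a growth condition of dissipativity type, our turnpike estimate is linear in the $L_2$-norm of the initial deviation.

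The proof does not linearize. We cut the reference control and the perturbed control along a level set of the scaling and exchange the pieces. The cost of this exchange is a mixed second difference of the objective. The main step is a bilinear bound for it that involves the second derivative of the nonlinearity only near the range of the reference state, however large the pieces are.

Section 2 fixes the setting, Section 3 contains the exchange argument, and Section 4 proves the bilinear bound. The main results are in Section 5. Section 6 shows that our decay rate is optimal up to a logarithm.

## 2. Setting and preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $V=H_0^1(\Omega)$ or $V=H^1(\Omega)$. Define $\mathcal A:V\to V^*$ by $\langle-\mathcal Ay,\zeta\rangle=\int_\Omega\kappa\nabla y\cdot\nabla\zeta$, where the matrix $\kappa$ is measurable, bounded, symmetric and uniformly positive definite.

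The observation region $\Omega_o\subset\Omega$ is measurable, with indicator $\chi_o$. The control region $\Omega_c$ is a measurable subset of $\Omega$ or, if $V=H^1(\Omega)$, of $\partial\Omega$ with surface measure. Let $B^*:V\to L_2(\Omega_c)$ be the restriction or trace, and $B$ its adjoint. We write $\|\cdot\|$ for the $L_2$-norm over the set on which a function, or a tuple of functions, is defined. Then
$$\|B^*y\|^2\le c_B\|y\|\,\|y\|_V. \tag{2}$$
Put $Q=(0,T)\times\Omega$, $Q_c=(0,T)\times\Omega_c$ and
$$X=L_2(0,T;V)\cap C([0,T];L_2(\Omega)),\qquad W=\{y\in X\mid y'\in L_2(0,T;V^*)\}.$$

For $z=(x,u)$ let $|z|_J^2=\|\chi_ox\|^2+\alpha\|u\|^2$, $\alpha>0$, with bilinear form $(\cdot,\cdot)_J$. Fix bounded data $z_d=(x_d,u_d)$, $d$, $x_0$, and set $J(z)=\frac12|z-z_d|_J^2$. A perturbation is any tuple
$$\varepsilon=(\varepsilon_1,\varepsilon_2,\varepsilon_u,\varepsilon_0,\varepsilon_T)\in L_2(Q)^2\times L_2(Q_c)\times L_2(\Omega)^2 .$$
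With $\Lambda(z)=\int_Q\varepsilon_1x+\int_{Q_c}\varepsilon_uu+\int_\Omega\varepsilon_Tx(T)$, the perturbed problem is
$$\min\ J(z)-\Lambda(z)\quad\text{s.t.}\quad x'-\mathcal Ax+f(x)=Bu+d+\varepsilon_2,\quad x(0)=x_0+\varepsilon_0. \tag{P$_\varepsilon$}$$
"Minimizer" always means global minimizer. The extremal equations consist of the state equation and
$$-\lambda'-\mathcal A\lambda+f'(x)\lambda+\chi_o(x-x_d)=\varepsilon_1,\qquad \alpha(u-u_d)-B^*\lambda=\varepsilon_u,\qquad\lambda(T)=\varepsilon_T. \tag{3}$$
For $\varepsilon_u=0$ these are the perturbed equations of [9].

**Assumption 1.** We have $f\in C^2(\mathbb R)$ and $f'\ge c_0$ for some $c_0\in\mathbb R$. There are $k\ge0$ and $\beta>0$ with
$$\langle-\mathcal Ay,y\rangle+c_0\|y\|^2+k\min\{\|B^*y\|^2,\|\chi_oy\|^2\}\ge\beta\|y\|_V^2\qquad\forall y\in V.$$

This is assumed throughout. It is the coercivity form of stabilizability and detectability used in [8, 9]. It holds if $c_0\ge0$ and both regions have positive measure, and for every $c_0$ if $\Omega_c=\Omega_o=\Omega$.

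We substitute $v=u+kB^*x$ and put
$$A=-\mathcal A+c_0+kBB^*,\qquad L=\partial_t+A,\qquad L^*=-\partial_t+A,\qquad f_0(r)=f(r)-c_0r.$$
The state equation becomes $Lx+f_0(x)=Bv+d+\varepsilon_2$, with $A$ coercive and $f_0$ nondecreasing.

A *source* is a triple $F=(h,g,y_0)\in L_2(Q_c)\times L_2(Q)\times L_2(\Omega)$, and $|F|$ is taken componentwise. Let $\mathcal SF\in W$ solve $Ly=Bh+g$, $y(0)=y_0$. The operator $\mathcal S$ preserves positivity. If $[\cdot]_p$ denotes the supremum of the $L_p$-norms over time windows of length one, then
$$\|\mathcal SF\|_\infty\le C\big([h]_p+[g]_p+\|y_0\|_\infty\big),\qquad p=n+2, \tag{4}$$
with $C$ independent of $T$. For $T\le1$ this is classical [12, 14]. The general case follows by summation over unit intervals, because $e^{-A}$ maps $L_2$ to $L_\infty$ [15] and $e^{-tA}$ decays exponentially in $L_2$. In particular, the solution $\psi\in V$ of
$$\langle A\psi,y\rangle=\int_\Omega y+\int_{\Omega_c}y\qquad\forall y\in V \tag{5}$$
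is nonnegative and bounded, being the limit of $\mathcal S(1,1,0)(t)$ as $t\to\infty$.

A *scaling of rate $\mu$* is a function $s=e^{\mu\phi}$ with $\phi$ being $1$-Lipschitz on $[0,T]\times\overline\Omega$. In $sF$ and $s\varepsilon$, initial and terminal components are multiplied by $s(0)$ and $s(T)$.

Constants $c,\nu,\mu_0,\mu_1$ depend only on $\alpha,\|\kappa\|_\infty,c_0,k,\beta,c_B,\|\psi\|_\infty$, on the bound $M$ introduced below, and on $\|f\|_{C^2([-M-2,M+2])}$. Constants $C$ may also depend on the other fixed ingredients of the problem and on bounds for the data. None depends on $T$ or $\varepsilon$.

**Lemma 2.** *For bounded $F$, the equation $Ly+f_0(y)=Bh+g$, $y(0)=y_0$, has a unique solution $\mathcal N(F)\in W\cap L_\infty(Q)$. The map $\mathcal N$ extends continuously to all sources, with values in $X$. There is $\nu\in(0,1]$ such that for all sources and all scalings $s$ of rate $\nu$,*
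$$|\mathcal N(F)-\mathcal N(\hat F)|\le\mathcal S|F-\hat F|\quad\text{a.e. in }Q\text{ and }Q_c, \tag{6}$$
$$\|s\mathcal SF\|_X\le c\|sF\|,\qquad\|s(\mathcal N(F)-\mathcal N(\hat F))\|_X\le c\|s(F-\hat F)\|. \tag{7}$$

*Proof.* Let $Ly+qy=Bh+g$, $y(0)=y_0$, with bounded $q\ge0$. Testing the equation of $\pm y-\mathcal S|F|$ with its positive part gives $|y|\le\mathcal S|F|$. Moreover,
$$\langle Ly,s^2y\rangle=\tfrac12\tfrac d{dt}\|sy\|^2+\langle A(sy),sy\rangle-\int_\Omega(s\,\partial_ts+\kappa\nabla s\cdot\nabla s)y^2 .$$
For small $\nu$ the last integral is at most $\frac\beta2\|sy\|^2$ in modulus. Hence $\|sy\|_X\le c\|sF\|$, independently of $q$.

The nonlinear equation is solvable when $f_0$ is truncated. Its solution satisfies $|y|\le\mathcal S(|h|,|g|+|f(0)|,|y_0|)$, so by (4) a high truncation level is never reached. The difference of two bounded solutions solves a linear equation of the above form. This proves uniqueness, (6) and (7) for bounded sources. The rest follows by density. ∎

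The *admissible pairs* of (P$_\varepsilon$) are $x=\mathcal N(v,d+\varepsilon_2,x_0+\varepsilon_0)$, $u=v-kB^*x$, with $v\in L_2(Q_c)$. By the same energy estimate, they include all weak solutions with $x\in W$ and $f(x)\in L_2(Q)$.

**Lemma 3.** *Two admissible pairs of the same problem satisfy*
$$c^{-1}\|v-\hat v\|\le|z-\hat z|_J\le c\|v-\hat v\|. \tag{8}$$
*If $v_j\rightharpoonup v$, then $x_j\to x$ in $X$. Problem (P$_\varepsilon$) has a minimizer, also under an additional constraint $|v|\le N$.*

*Proof.* Let $\xi=x-\hat x$. Testing with $\xi$ gives, for bounded sources and then by density,
$$\beta\|\xi\|_{L_2(0,T;V)}^2\le k\|\chi_o\xi\|^2+\|u-\hat u\|\,\|B^*\xi\|,$$
$$\tfrac12\|\xi(t)\|^2+\beta\|\xi\|^2_{L_2(0,t;V)}\le\int_0^t\langle v-\hat v,B^*\xi\rangle. \tag{9}$$
The first inequality and (7) yield (8).

Let $F$ range over the bounded sources in an $L_2$-ball. The energy estimate bounds $y=\mathcal N(F)$ in $L_2(0,T;V)$ and also bounds $\int_Q(f_0(y)-f_0(0))y$. Thus $f_0(y)$ is bounded in $L_1(Q)$, and $y'$ in $L_1(0,T;(V\cap L_\infty)^*)$. By [20, Corollary 4] and density, $\mathcal N$ maps balls to relatively compact subsets of $L_2(Q)$. If $v_j\rightharpoonup v$, then $(B^*x_j)$ is relatively compact by (2). So (9) gives $x_j\to x$, first in $L_2(0,T;V)$ and then in $X$. The objective is therefore weakly lower semicontinuous in $v$, and it is coercive by (7) and (8). ∎

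A *reference* is an admissible pair $z^*=(x^*,u^*)$ of (P$_0$) with $|x^*|,|u^*|,|x_d|,|u_d|\le M$. A *multiplier* for it is a function $\lambda^*\in W$ with $|\lambda^*|\le M$ that satisfies the first two equations of (3) for $\varepsilon=0$.

## 3. An abstract framework for global sensitivity analysis

The next theorem takes the place of the implicit function theorem in [9]. Comparing a minimizer with its cut-off versions is the idea behind Caccioppoli inequalities for minima [5]. Here it is applied to two functionals at once.

**Theorem 4.** *Let $S,S'$ be $\sigma$-finite measure spaces and $\phi$ a bounded measurable function on their disjoint union. Let $j,\tilde j:L_2(S)\to\mathbb R$, $w\in L_2(S)$, $\varrho\in L_2(S')$ and $\gamma,\nu,c_1>0$. Put $w_r=w\chi_{\{\phi>r\}}$ and assume for all $r\in\mathbb R$:*

*i) $j(w_r)-j(0)\ge\gamma\|w_r\|^2$;*

*ii) $\tilde j(w)\le\tilde j(w-w_r)$;*

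*iii) $j(w_r)-j(0)-\tilde j(w)+\tilde j(w-w_r)\le c_1\|e^{-\nu|\phi-r|}w\|^2+\|w_r\|\,\|e^{-\nu(r-\phi)_+}\varrho\|$.*

*Then $\|e^{\mu\phi}w\|\le\frac2\gamma\|e^{\mu\phi}\varrho\|$ whenever $0<\mu\le\min\{\frac\nu2,\frac{\gamma\nu}{12c_1}\}$.*

*Proof.* The three assumptions and Young's inequality give
$$\gamma\|w_r\|^2\le2c_1\|e^{-\nu|\phi-r|}w\|^2+\gamma^{-1}\|e^{-\nu(r-\phi)_+}\varrho\|^2.$$
Integrate over $\mathbb R$ against $2\mu e^{2\mu r}dr$. The integrals of $\chi_{\{\phi>r\}}$, $e^{-2\nu|\phi-r|}$ and $e^{-2\nu(r-\phi)_+}$ equal $e^{2\mu\phi}$ times
$$1,\qquad\frac\mu{\nu+\mu}+\frac\mu{\nu-\mu}\le\frac{3\mu}\nu,\qquad1+\frac\mu{\nu-\mu}\le2,$$
respectively. Hence $(\gamma-6c_1\mu/\nu)\|e^{\mu\phi}w\|^2\le2\gamma^{-1}\|e^{\mu\phi}\varrho\|^2$. ∎

## 4. A $T$-independent bound for second differences in semilinear parabolic problems

This section supplies the estimate behind assumption iii). For sources $F_i=(h_i,g_i,y_{0,i})$ put $a_i=\mathcal S|F_i|$ and
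$$\mathfrak b(F_1,F_2)=\int_Q(a_1+|\nabla a_1|+|g_1|)(a_2+|\nabla a_2|+|g_2|)+\int_{Q_c}(a_1+|h_1|)(a_2+|h_2|).$$
This quantity is continuous in $(F_1,F_2)$. By (7) and the Cauchy–Schwarz inequality,
$$\mathfrak b(F_1,F_2)\le c\,\|\sigma^{-1}F_1\|\,\|\sigma F_2\|\qquad\text{for every scaling }\sigma\text{ of rate }\nu. \tag{10}$$

Write $\|y\|_1=\int_Q|y|+\int_{Q_c}|y|$. The following lemma combines Kato's inequality with the barrier $a_1a_2$. The right-hand side of the equation enters only where the solution exceeds the barrier.

**Lemma 5.** *Let $F_1,F_2$ be bounded sources. Let $m\in W\cap L_\infty(Q)$ solve $Lm+qm=G$, $m(0)=0$, with $q,G\in L_\infty(Q)$ and $q\ge0$. Then for every $\tau>0$,*
$$\|m\|_1\le c\,\tau\,\mathfrak b(F_1,F_2)+c\int_{\{|m|>\tau a_1a_2\}}|G|.$$

*Proof.* By (4), $P=a_1a_2$ lies in the algebra $L_2(0,T;V)\cap L_\infty(Q)$. For $\zeta$ in this algebra, read $\langle P',\zeta\rangle$ as $\langle a_1',a_2\zeta\rangle+\langle a_2',a_1\zeta\rangle$. Testing the equations of $a_1$ and $a_2$ with $a_2\zeta$ and $a_1\zeta$ gives
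$$\int_0^T\langle LP,\zeta\rangle=\int_Q\big(|g_1|a_2+|g_2|a_1-2\kappa\nabla a_1\cdot\nabla a_2-c_0P\big)\zeta+\int_{Q_c}\big(|h_1|a_2+|h_2|a_1-kP\big)\zeta .$$
The modulus of this expression is at most $c\,\mathfrak b(F_1,F_2)\|\zeta\|_\infty$.

Let $y=m-\tau P$. Take a smooth convex $\Theta$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta'=1$ on $[\delta,\infty)$, and set $\zeta=\psi\Theta'(y)$. Then $0\le\zeta\le\|\psi\|_\infty$, and $\zeta$ vanishes unless $m>\tau P\ge0$. Hence $qm\zeta\ge0$ and
$$\int_0^T\langle Ly,\zeta\rangle\le c\,\tau\,\mathfrak b(F_1,F_2)+c\int_{\{m>\tau P\}}|G|.$$

We now bound the left-hand side from below. Since $y(0)\le0$, the chain rule (mollify $m,a_1,a_2$ in time) gives $\int_0^T\langle y',\zeta\rangle=\int_\Omega\psi\Theta(y(T))\ge0$. Further, $\Theta''\ge0$ and $0\le y\Theta'(y)-\Theta(y)\le\delta$, so
$$\langle Ay,\zeta\rangle\ge\langle A\psi,\Theta(y)\rangle-|c_0|\,\delta\int_\Omega\psi .$$
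Using (5) and letting $\delta\to0$, we obtain the asserted bound for $\|y_+\|_1$. Finally, $m_+\le y_++\tau P$ and $\|P\|_1\le\mathfrak b(F_1,F_2)$. The same argument applies to $-m$. ∎

Fix a reference $z^*$ with source $F^*=(v^*,d,x_0)$. For $F=(h,g,y_0)$ define
$$\xi(F)=\mathcal N(F^*+F)-x^*,\qquad D(F)=(\xi(F),\,h-kB^*\xi(F)),$$
$$\Phi(F)=J(z^*+D(F))-J(z^*)=\tfrac12|D(F)|_J^2+(z^*-z_d,D(F))_J.$$
We identify $h$ with the source $(h,0,0)$ and abbreviate $\iota y=(y,-kB^*y)$.

**Theorem 6.** *For all sources $F_1,F_2$,*
$$|\Phi(F_1+F_2)-\Phi(F_1)-\Phi(F_2)|\le c\,\mathfrak b(F_1,F_2).$$

*Proof.* By continuity we may assume that the sources are bounded. Put $\xi_i=\xi(F_i)$, $D_i=D(F_i)$ and $m=\xi(F_1+F_2)-\xi_1-\xi_2$. Grouping the terms of $m$ in the two possible ways, (6) gives
$$|\xi_i|\le a_i,\qquad|m|\le2\min\{a_1,a_2\}. \tag{11}$$
The second difference of $\Phi$ equals
$$(D_1,D_2)_J+(D_1,\iota m)_J+(\iota m,D_2)_J+\tfrac12|\iota m|_J^2+(z^*-z_d,\iota m)_J.$$
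The first four terms are bounded by $c\,\mathfrak b(F_1,F_2)$. For this we use $|m|\le2a_2$ in the second, $|m|\le2a_1$ in the third, and $m^2\le4a_1a_2$ in the fourth. The last term is bounded by $c\|m\|_1$.

Write $f_0(x^*+\xi_1+\xi_2+m)-f_0(x^*+\xi_1+\xi_2)=qm$ with bounded $q\ge0$. Then $m(0)=0$ and
$$Lm+qm=G:=-\xi_1\xi_2\int_0^1\!\!\int_0^1f''(x^*+t_1\xi_1+t_2\xi_2)\,dt_1dt_2. \tag{12}$$
On the set $\{|m|>2a_1a_2\}$, inequality (11) forces $a_1<1$ and $a_2<1$. There the argument of $f''$ lies in $[-M-2,M+2]$, so $|G|\le ca_1a_2$. Lemma 5 with $\tau=2$ gives $\|m\|_1\le c\,\mathfrak b(F_1,F_2)$. ∎

## 5. Global exponential turnpike and sensitivity results

### 5.1. The main estimate

One hypothesis serves for both applications.

**Definition 7.** Let $0\le\gamma\le1$ and $K\ge0$. A reference $z^*$ has *growth $(\gamma,K)$* if every admissible pair $z$ of (P$_0$) satisfies, with $\xi=x-x^*$,
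$$J(z)-J(z^*)+K\int_\Omega\big(|\xi(T)|+\xi(T)^2\big)\ge\frac\gamma2|z-z^*|_J^2. \tag{13}$$

For $K=0$ this is quadratic growth at a minimizer. For $K>0$ it is a strict dissipativity inequality, and $z^*$ need not be optimal on $[0,T]$. By continuity, it suffices to check (13) for bounded $v$.

**Theorem 8.** *Let Assumption 1 hold. There are $c,\mu_0>0$, independent of $T,\varepsilon,\gamma,K$, with the following property. Let $z^*$ be a reference with growth $(\gamma,K)$, $\gamma>0$. Let $\varepsilon$ be any perturbation, $(\tilde x,\tilde u)$ any minimizer of (P$_\varepsilon$), and $s$ any scaling of rate $\mu=\mu_0\gamma$. Put*
$$\rho=(1+K)\|s\varepsilon\|+K\|s(T)\|_{L_2(\Omega)}.$$
*Then*
$$\|s(\tilde x-x^*)\|_X+\|s(\tilde u-u^*)\|\le\frac c\gamma\,\rho. \tag{14}$$
*Suppose in addition that $z^*$ has a multiplier with $|\lambda^*(T)|\le K$, and that $\tilde\lambda\in W$ solves (3) at $(\tilde x,\tilde u)$ with $f'(\tilde x)\tilde\lambda\in L_2(Q)$. Then*
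$$\|s(\tilde\lambda-\lambda^*)\|_{L_2(Q)\cap C([0,T];L_2(\Omega))}\le\frac c\gamma\,\rho. \tag{15}$$

*Proof. Step 1: the exchange.* Write $s=e^{\mu\phi}$. Put $w=\tilde v-v^*$, $E=(0,\varepsilon_2,\varepsilon_0)$ and $a=\mathcal S|w+E|$. Let $j(h)$ be the left-hand side of (13) at $z=z^*+D(h)$, and let
$$\tilde j(h)=\Phi(h+E)-\Lambda(D(h+E)).$$
By (13) and (8), assumption i) of Theorem 4 holds with $\gamma/c$. Assumption ii) holds because $w$ minimizes $\tilde j$.

With $h_1=w_r$ and $h_2=w-w_r$, the left-hand side of iii) is
$$\big[\Phi(h_1)+\Phi(h_2+E)-\Phi(w+E)\big]+\Lambda\big(D(w+E)-D(h_2+E)\big)+K\int_\Omega\big(|\xi(h_1)|+\xi(h_1)^2\big)(T).$$
Since $|h_2+E|=|h_2|+|E|$, Theorem 6 bounds the bracket by $c\,\mathfrak b(h_1,h_2)+c\,\mathfrak b(h_1,E)$. Apply (10) to the first term with $\sigma=e^{\nu(\phi-r)}$, and to the second with $\sigma_r=e^{-\nu(r-\phi)_+}$. Since $\sigma_r=1$ wherever $h_1\neq0$, we get
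$$\mathfrak b(h_1,h_2)\le c\|e^{-\nu|\phi-r|}w\|^2,\qquad\mathfrak b(h_1,E)\le c\|w_r\|\,\|\sigma_rE\|.$$
Let $a_1=\mathcal S|h_1|\le a$. By (6), the other two terms are at most
$$\int_Q|\varepsilon_1|a_1+\int_{Q_c}|\varepsilon_u|(|h_1|+ka_1)+\int_\Omega\big(|\varepsilon_T|+K+Ka(T)\big)a_1(T),$$
and $\|a_1/\sigma_r\|_X\le c\|w_r\|$ by (7). Thus iii) holds with $\varrho=c\,(\varepsilon,K+Ka(T))$, the last component being placed at time $T$. Theorem 4 yields $\mu_1\in(0,\nu]$ such that, for all scalings of rate at most $\mu_1\gamma$,
$$\|sw\|\le\frac c\gamma\big(\|s\varepsilon\|+K\|s(T)\|+K\|s(T)a(T)\|\big). \tag{16}$$

*Step 2: the terminal term.* For the target $z^*$ in place of $z_d$, the reference has growth $(1,0)$. Problem (P$_\varepsilon$) is also a perturbation of that problem, with $\varepsilon_1$ and $\varepsilon_u$ replaced by $\varepsilon_1+\chi_o(x_d-x^*)$ and $\varepsilon_u+\alpha(u_d-u^*)$.

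Set $\mu_0=\mu_1/4$ and $\hat s=s\,e^{-\mu_1(T-t)/2}$. This scaling has rate at most $\mu_1$, and it satisfies $\hat s\le s$ and $\hat s(t)\le s(T)e^{-\mu_1(T-t)/4}$. By (7), and by (16) with growth $(1,0)$,
$$\|s(T)a(T)\|\le c\|\hat s(w+E)\|\le c\big(\|s\varepsilon\|+\|\hat s\|_{L_2(Q)}+\|\hat s\|_{L_2(Q_c)}\big)\le c\big(\|s\varepsilon\|+\|s(T)\|\big).$$
For boundary control, the last step uses (2). Inserting this into (16) gives $\|sw\|\le c\rho/\gamma$. Now (7) yields (14), and also $\|sa\|_X\le c\rho/\gamma$.

*Step 3: the adjoint state.* Let $\pi=\tilde\lambda-\lambda^*$, $q=f_0'(\tilde x)\ge0$ and $q^*=f_0'(x^*)$. Then
$$L^*\pi+q\tilde\lambda-q^*\lambda^*=H:=\varepsilon_1-\chi_o(\tilde x-x^*)+kB\big(\alpha(\tilde u-u^*)-\varepsilon_u\big).$$
We claim that $q\tilde\lambda-q^*\lambda^*\ge-ca$ on $\{\pi>Ma\}$. Where $a\le1$, the expression equals $q\pi+(q-q^*)\lambda^*$ with $q\pi\ge0$, and $|q-q^*|\le ca$ by (6). Where $a>1$, we have $\tilde\lambda>M+\lambda^*\ge0$ and $|q^*\lambda^*|\le c\le ca$. This proves the claim.

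Test the equation of $y=\pi-Ma\in W$ with $s^2y_+$, backward in time. As in Lemma 2,
$$\|sy_+\|_X\le c\big(\|sH\|_{L_2(0,T;V^*)}+\|sL^*a\|_{L_2(0,T;V^*)}+\|sa\|+\|s(T)\pi(T)\|\big).$$
Since $L^*a=2Aa-B|w|-|\varepsilon_2|$, every term on the right is at most $c\rho/\gamma$. Now use $\pi_+\le y_++Ma$, and repeat the argument for $-\pi$. ∎

Perturbing only the initial value gives the turnpike property.

**Corollary 9.** *Let $z^*$ be defined on $(0,\infty)$, for instance a steady state. Suppose that on every $[0,T]$ it is a reference with growth $(\gamma,K)$, where $M$, $K$ and $\gamma>0$ are independent of $T$. Then for every $T$ and every initial value $\tilde x_0\in L_2(\Omega)$, all minimizers of $J$ satisfy*
$$\|\tilde x(t)-x^*(t)\|\le\frac c\gamma\Big((1+K)\,e^{-\mu t}\|\tilde x_0-x^*(0)\|+K|\Omega|^{1/2}e^{-\mu(T-t)}\Big),\qquad\mu=\mu_0\gamma.$$
*The same bound holds for $\|e^{-\mu|\cdot-t|}(\tilde u-u^*)\|$ and, under the hypotheses of (15), for $\|\tilde\lambda(t)-\lambda^*(t)\|$.*

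*Proof.* Apply Theorem 8 with $s=e^{-\mu|\cdot-t|}$. ∎

For $K=0$ we obtain the sensitivity estimate with no condition on the perturbation.

**Corollary 10.** *Let $z^*$ be a reference with growth $(\gamma,0)$, $\gamma>0$, and let $\mu=\mu_0\gamma$. For every $\varepsilon$, every minimizer of (P$_\varepsilon$) satisfies*
$$\|e^{-\mu t}(\tilde x-x^*)\|_X+\|e^{-\mu t}(\tilde u-u^*)\|\le\frac c\gamma\Big(\|e^{-\mu t}(\varepsilon_1,\varepsilon_2,\varepsilon_u)\|+\|\varepsilon_0\|+e^{-\mu T}\|\varepsilon_T\|\Big).$$

*Proof.* Apply Theorem 8 with $s=e^{-\mu t}$. ∎

**Remark 11.** The scaling may also act in space. For Dirichlet conditions we have $c_B=1$, and $\|\psi\|_\infty$ is bounded in terms of $n,c_0,k,\beta$ and the ellipticity constants. Indeed, testing (5) with $e^{-2\nu|\cdot-\omega_0|}\psi$ bounds the $L_2$-norm of $\psi$ on balls of fixed radius, and the local maximum estimate [6, Theorem 8.25] applies. In this case Theorem 8 gives decay in space and time with constants independent of the size of $\Omega$.

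### 5.2. The growth condition

Growth is necessary even for the unscaled estimate. The proof is a global form of the known equivalence between quadratic growth and stability under linear perturbations, see [1] for the convex case.

**Proposition 12.** *Let $z^*$ be a reference and $C_1\ge1$. Suppose that for every $e\in L_2(Q)\times L_2(Q_c)$, all minimizers $\tilde z$ for the target $z_d+e$ satisfy $|\tilde z-z^*|_J\le C_1|e|_J$. Then $z^*$ has growth $(1/C_1,0)$.*

*Proof.* Let $0<\gamma<1/C_1$. Up to a constant and the factor $1-\gamma$, the functional $J-\frac\gamma2|\cdot-z^*|_J^2$ is of tracking type. By Lemma 3 it has a minimizer $\tilde z$, which remains a minimizer after adding $\frac\gamma2|\cdot-\tilde z|_J^2$. The sum is, up to a constant, the tracking functional with target $z_d+\gamma(\tilde z-z^*)$. Hence $|\tilde z-z^*|_J\le C_1\gamma|\tilde z-z^*|_J$, so $\tilde z=z^*$ by (8). This is (13) with $K=0$. Let $\gamma\to1/C_1$. ∎

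A change of target is a perturbation through $\varepsilon_1$ and $\varepsilon_u$. For uniformly bounded references, three $T$-uniform properties are therefore equivalent: growth $(\gamma,0)$ with $\gamma>0$, the unscaled Lipschitz estimate for targets, and the scaled estimate (14) with $K=0$.

We turn to sufficient conditions. Write $\mathcal R(x,\xi)=f(x+\xi)-f(x)-f'(x)\xi$.

**Proposition 13.** *Let $z^*$ be a reference with multiplier $\lambda^*$. For $h\in L_2(Q_c)$ and $\xi=\xi(h)$,*
$$\Phi(h)\ge\tfrac12|D(h)|_J^2+\langle\lambda^*(T),\xi(T)\rangle-c\|\lambda^*\|_\infty\|h\|\,\|B^*\xi\|. \tag{17}$$
*In particular, there is $c$ such that $\|\lambda^*\|_\infty\le1/c$ implies growth $(\frac12,\|\lambda^*(T)\|_\infty)$.*

*Proof.* We may take $h$ bounded. Testing the equation of $\xi$ with $\lambda^*$ and using (3) gives
$$(z^*-z_d,D(h))_J=\langle\lambda^*(T),\xi(T)\rangle+\int_Q\lambda^*\mathcal R(x^*,\xi).$$
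Distinguishing $|\xi|\le1$ and $|\xi|>1$, we find
$$|\mathcal R(x^*,\xi)|\le c\,\xi^2+\big(f_0(x^*+\xi)-f_0(x^*)\big)\xi.$$
Testing the equation of $\xi$ with $\xi$ bounds the integral of the right-hand side by $c\|h\|\,\|B^*\xi\|$. This proves (17). The last claim follows from (7) and (8). ∎

For large targets we first need bounded minimizers. In the setting of [17], such a bound is Lemma 1.1 there.

**Lemma 14.** *Let $|x_d|,|u_d|,|d|,|x_0|\le R$. Then (P$_0$) has a minimizer with an adjoint state solving (3) such that $|x|,|u|,|\lambda|\le C$, independently of $T$.*

*Proof.* The pair $z^\circ$ belonging to $v=0$ is bounded by (4), and it has growth $(1,0)$ for the target $z^\circ$. Let $v$ minimize (P$_0$) subject to $|v|\le N$. Step 1 of the proof of Theorem 8 compares $v$ only with $v\chi_{\{\phi\le r\}}$, which is feasible. So (16) applies, with the change of target as the perturbation. The scalings $e^{-\mu_1|\cdot-t|}$ give $[v]_2\le C$, independently of $N$ and $T$.

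By the usual first-order conditions [24, Chapter 5], $v$ is the pointwise projection of $u_d+B^*(kx+\lambda/\alpha)$ onto $[-N,N]$, where
$$L^*\lambda+f_0'(x)\lambda=\chi_o(x_d-x)+\alpha kB(u-u_d),\qquad\lambda(T)=0. \tag{18}$$
Comparison as in Lemma 2, estimate (4) and interpolation give
$$\|x\|_\infty+\|\lambda\|_\infty+\|v\|_\infty\le C(1+[v]_p)\le C\big(1+\|v\|_\infty^{1-2/p}\big).$$
These norms are thus bounded independently of $N$ and $T$. For large $N$ the constraint is inactive, (18) reduces to (3), and the minimal value no longer depends on $N$. Since bounded controls are dense, $v$ solves (P$_0$). ∎

The density argument below moves the target toward a nearest point, a device from best approximation theory due to Stechkin [21]. For tracking problems viewed as metric projections, see [2].

**Theorem 15.** *For every $R>0$ there are $M,C$, and for every $\theta\in(0,1]$ there is $\delta>0$, all independent of $T$, such that the following holds for data bounded by $R$.*

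*i) There is a target $z_d^\theta$ with $\|z_d^\theta-z_d\|_\infty\le\theta$ such that (P$_0$) has a unique minimizer for every target within $L_\infty$-distance $\delta$ of $z_d^\theta$. This minimizer is a reference with growth $(\theta/C,0)$ and has a multiplier vanishing at $T$.*

*ii) For data on $(0,\infty)$, there is a target $z_d^\theta$ on $(0,\infty)$ with $\|z_d^\theta-z_d\|_\infty\le\theta$ for which some $z^*$ satisfies the hypotheses of Corollary 9, with growth $(\theta/C,C)$ and a multiplier.*

*If $\Omega_o=\Omega$, one can keep $u_d^\theta=u_d$ in both parts.*

By i), Corollary 10 applies on an open dense set of bounded targets. The targets $z_d^\theta$ may depend on time even if $z_d$ does not.

*Proof. Step 1: growth with $\gamma=0$.* For i), take the minimizer $z^*$ of Lemma 14. It has growth $(0,0)$.

For ii), let $z_j$ be such minimizers on $[0,j]$. Extend a bounded control $v$ on $[0,T]$, $T<j$, by $v_j$. On $(T,j)$, the modulus of the state difference $\xi$ is at most the solution of $La=0$, $a(T)=|\xi(T)|$. By (7), and by testing with $\psi$, the costs on $(T,j)$ differ by at most $C\int_\Omega(|\xi(T)|+\xi(T)^2)$. Hence $z_j$ has growth $(0,C)$ on $[0,T]$.

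Along a diagonal subsequence, $v_j$ converges weakly on every $[0,T]$. The states then converge in $X$ by Lemma 3, and we may assume that the multipliers converge weakly in $W$. By lower semicontinuity of $J$, the limit $z^*$ has growth $(0,C)$ for every $T$, and it has a multiplier. We enlarge $C$ so that it bounds this multiplier.

*Step 2: moving the target.* Let $0<\vartheta\le\frac12$. The functional $(1-\vartheta)J+\frac\vartheta2|\cdot-z^*|_J^2$ is, up to a constant, the tracking functional for $(1-\vartheta)z_d+\vartheta z^*$. For this target, $z^*$ has growth $(\vartheta,K)$, with $K$ from Step 1, and multiplier $(1-\vartheta)\lambda^*$. We choose $\vartheta=\theta/C$.

If $\Omega_o=\Omega$, perform Step 1 with $\alpha/(1-\vartheta)\in[\alpha,2\alpha]$ in place of $\alpha$. All bounds are uniform on this range. Multiply the cost by $1-\vartheta$ and add only $\frac\vartheta2\|x-x^*\|^2$. This restores $\alpha$ and changes only $x_d$. The left-hand side $\Delta$ of (13) now satisfies $\Delta\ge\frac\vartheta2\|\xi\|^2$. By (2) and (7), $\|B^*\xi\|^2\le c\|\xi\|\,\|h\|$. So (17), (8) and Young's inequality give $\Delta\ge\frac14|D(h)|_J^2-C\|\xi\|^2$. The two bounds together give growth $(\vartheta/C,K)$.

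*Step 3: openness in i).* Rename the new target $z_d$, and let $z^*$ have growth $(\gamma,0)$. Let $\hat z$ be the minimizer from Lemma 14 for a target $\hat z_d$ within distance $\delta\le1$. Below, $o(1)$ refers to $\delta\to0$ at fixed $\gamma$, uniformly in $T$ and the data.

Theorem 8 gives $[\hat v-v^*]_2=o(1)$, and boundedness gives $[\hat v-v^*]_p=o(1)$. We use (4), (18) and $u-u_d=B^*\lambda/\alpha$ to find $\eta=o(1)$, $0<\eta\le1$, with
$$\mathcal S|\hat v-v^*|\le\eta,\qquad\|(\hat z-\hat z_d)-(z^*-z_d)\|_\infty\le\eta.$$

For bounded $h$, let $\xi,D,\Phi$ and $\hat\xi,\hat D,\hat\Phi$ be the quantities of Section 4 at $z^*$ and at $\hat z$. Let $l$ solve $Ll+f_0'(x^*)l=Bh$, $l(0)=0$, put $e=\xi-l$, and define $\hat l,\hat e$ in the same way at $\hat x$. Both pairs are stationary, so
$$\Phi(h)=\tfrac12|D|_J^2+(z^*-z_d,\iota e)_J,\qquad\hat\Phi(h)=\tfrac12|\hat D|_J^2+(\hat z-\hat z_d,\iota\hat e)_J. \tag{19}$$
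Put $a=\mathcal S|h|$ and $b=\mathcal S(|h|,a,0)\ge a$. Then $\|b\|_X\le c\|h\|$. Let $c_2\ge2$ bound $|f''|$ on $[-M-2,M+2]$. We compare the terms in (19) through three estimates.

First, $m=\hat\xi-\xi$ satisfies (11) and (12) with $F_1=h$ and $F_2=\hat v-v^*$. Thus $|m|\le2\eta$. On $\{|m|>c_2\eta b\}$ we therefore have $a<1$ and $|G|\le c_2\eta a$. Testing the equation of $\pm m-c_2\eta b$ with its positive part gives $|m|\le c_2\eta b$. Linear comparison gives $|\hat l-l|\le c_2\eta b$. Consequently,
$$|\hat D-D|_J\le c\eta\|h\|,\qquad|\hat e-e|\le2c_2\eta b.$$

Second, $Le+f_0'(x^*)e=-\mathcal R(x^*,\xi)$ and $|e|\le2a$. On $\{|e|>2a^2\}$ we have $a<1$, so $|\mathcal R(x^*,\xi)|\le c_2a^2$. Lemma 5 and (10) give $\|e\|_1\le c\|h\|^2$.

Third,
$$L(\hat e-e)+f_0'(\hat x)(\hat e-e)=\big(f'(x^*)-f'(\hat x)\big)e+\mathcal R(x^*,\xi)-\mathcal R(\hat x,\hat\xi).$$
On $\{|\hat e-e|>2c_2\eta b^2\}$ we have $b<1$. There the right-hand side is at most $c\eta|e|+o(1)b^2$ in modulus, by $|\hat\xi-\xi|\le c_2\eta b$ and the uniform continuity of $f''$ on compact sets. Lemma 5 with $a_1=a_2=b$ gives $\|\hat e-e\|_1\le o(1)\|h\|^2$.

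By (19), $|\hat\Phi(h)-\Phi(h)|\le o(1)\|h\|^2$. With (8), $\hat z$ has growth $(\gamma/2,0)$ for small $\delta$. In particular, it is the only minimizer. ∎

We close this section with a comparison. In the example of [9], the hypotheses are verified by making the state and the adjoint small in $L_\infty$. By Proposition 13, sufficient smallness of this kind already gives Corollaries 9 and 10, so no restriction on $\tilde x_0$ or $\varepsilon$ is needed there. In the setting of [17] ($n\le3$, monotone $f$, distributed control), small targets give a small steady state and adjoint. Corollary 9 then replaces a constant depending on $\|\tilde x_0\|_\infty$ by a bound that is linear in $\|\tilde x_0-x^*\|_{L_2}$.

On the other hand, [9] and [17] estimate in stronger norms, namely maximal regularity and supremum norms. Also, [9] allows more general state costs and treats nearby extremals that need not be optimal. We claim no global version of those features.

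## 6. An example on the decay rate

Let $|\Omega|=1$, $V=H^1(\Omega)$, $\mathcal A=\Delta$, $\Omega_c=\Omega_o=\Omega$, $\alpha=1$, $d=0$ and $f(r)=r^3$. For a constant target put $\Pi(r)=\frac12|(r,r^3)-z_d|^2$. Let $x_0$ be constant and $u$ bounded. Expanding $\|x'-\Delta x+x^3-u_d\|^2$ as in [17, Lemma 2.1], and using the convexity of $r^4$, we get
$$J(z)\ge\int_Q\big(\tfrac12|x'|^2+\Pi(x)\big)+\int_\Omega(x_0^3-u_d)(x(T)-x_0). \tag{20}$$

The graph of $f$ is closed and not convex. By the Bunt–Motzkin theorem, some $z_d\in\mathbb R^2$ has two distinct nearest points $z_i=(r_i,r_i^3)$, $i=1,2$, on it. By (20), $z_1$ has growth $(0,K)$ with $K=|r_1^3-u_d|$. For the target $(x_d^\gamma,u_d^\gamma)=(1-\gamma)z_d+\gamma z_1$, $0<\gamma\le\frac12$, it therefore has growth $(\gamma,K)$ on every horizon.

Perturb this problem by $\varepsilon_0=r_2-r_1$ and $\varepsilon_T=r_2^3-u_d^\gamma$. Let $\Psi(r)=\int_{r_2}^r\sqrt{\Pi-\min\Pi}$, which is strictly increasing. The function $\Pi_\gamma$ of the new target satisfies
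$$\Pi_\gamma-\Pi_\gamma(r_2)\ge\tfrac12(\Psi')^2-C\gamma.$$
We apply (20) to the new target and use the Modica–Mortola inequality $\frac12|x'|^2+\frac12\Psi'(x)^2\ge|\partial_t\Psi(x)|$. This gives
$$(J-\Lambda)(z)-(J-\Lambda)(z_2)\ge\int_\Omega|\Psi(x(T/2))|-C\gamma T.$$
By Fatou's lemma this extends to all admissible pairs. Every minimizer thus has $\int_\Omega|\Psi(\tilde x(T/2))|\le C\gamma T$.

Take $T=c_3/\gamma$ with $c_3$ small. Then $\tilde x(T/2)$ is within $\frac12|r_1-r_2|$ of $r_2$ on at least half of $\Omega$, so $\|\tilde x(T/2)-r_1\|\ge\frac14|r_1-r_2|$. Suppose (14) holds with some constant $C_\gamma$ and rate $\mu$. The scaling $s=e^{\mu\min\{t,T-t\}}$ then gives $e^{\mu T/2}\le CC_\gamma$, that is,
$$\mu\le C\gamma\log(CC_\gamma).$$
Among estimates whose constant is polynomial in $1/\gamma$, the rate $\mu_0\gamma$ of Theorem 8 is therefore optimal up to a factor $\log(1/\gamma)$.

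## 7. Conclusion and outlook

Under Assumption 1, quadratic growth at a bounded minimizer of a tracking problem is equivalent to an exponential sensitivity estimate for perturbations of every size. The growth condition holds for small adjoint states and for an open dense set of bounded targets.

Two extensions remain open. The proof of Theorem 6 relies on the scalar comparison principle (6), so it does not cover general systems, hyperbolic equations, or the quasilinear example of [9]. It also takes absolute values of sources, so perturbations that lie only in $L_2(0,T;V^*)$ would need a different barrier.
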